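# Mapping Arbitrary Workloads in a Cloud: Approximating Cost and Congestion Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the SingleMap problem of Bansal, Lee, Nagarajan and Zafer, a workload graph is mapped into an undirected $n$-vertex network whose servers and links have both capacities and costs. They gave a $(2,O(d^2\log nd))$ bicriteria approximation for cost and congestion. It runs in time $n^{O(d)}$ and applies when the workload is a tree of depth $d$.

We approximate cost and congestion simultaneously for every workload graph. Let $\Delta$ be the ratio of the largest to the smallest traffic demand, and let $N$ be the sum of $n$, $\Delta$ and the number of processes. For splittable routing, we give a deterministic $(O(\log^{10}N),O(\log^{12}N))$-approximation whose running time is polynomial in the input length and $\Delta$. A randomized algorithm achieves the same bounds for unsplittable routing if no traffic demand exceeds any link capacity. Without that assumption the congestion grows by an additive $O(\Delta\log n)$, and we show that congestion below $\Delta$ is NP-hard to achieve.

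For depth-$d$ trees with arbitrary demands and unsplittable routing, we give a deterministic $(1+\epsilon,O(d\log n/\epsilon))$-approximation in time $n^{O(d)}$.

## 1 Introduction

A cloud provider receives a set of communicating processes, chooses a server for each of them, and routes their traffic. Bansal, Lee, Nagarajan and Zafer [5] showed that the offline and online versions of this task reduce to one subproblem, SingleMap: given a cost on every server and link, find a cheap mapping of one workload that respects all capacities. The costs summarize the other workloads in the system. Their reduction therefore needs an algorithm that controls cost and congestion at the same time.

The main theorem of [5] provides such an algorithm for trees of depth $d$. It uses a linear program that conditions on the locations of all ancestors of a process. This restricts the workload to be a tree, and it makes the running time exponential in the depth. We remove both limitations when the traffic demands are polynomially bounded and either may be split or are no larger than the link capacities.

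For congestion problems it is customary to replace the network by a tree [11, 13]. Costs are an obstacle to this approach, since tree-based routing cannot control congestion and path length together [8]. Our algorithm works in the original network, and reclusters it whenever its internal prices change.

### 1.1 Model

The *substrate* is a simple undirected graph $G=(V,E)$ on $n$ servers, with capacities $c_e,u_v\ge0$ and costs $\alpha_e,\beta_v\ge0$ per unit of load. The *workload* is a simple undirected graph $H=(W,F)$ with processing demands $g:W\to\mathbb R_{\ge0}$ and traffic demands $b:F\to\mathbb R_{>0}$.

A *mapping* assigns each process $p$ to a server $\pi(p)$, and sends $b(p,p')$ units between $\pi(p)$ and $\pi(p')$ for each edge $(p,p')\in F$. The routing is *unsplittable* if each workload edge must use one path, and *splittable* if it may use any flow. Processes are never split.

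The *congestion* of a mapping is the largest ratio of load to capacity, over all links and servers. SingleMap asks for a mapping of minimum cost among those with congestion at most 1. We assume that one exists, and write $\mathsf{Opt}$ for this cost. A $(\rho_1,\rho_2)$-approximation has cost at most $\rho_1\mathsf{Opt}$ and congestion at most $\rho_2$. Throughout,

$$\Delta=b_{\max}/b_{\min},\qquad N=n+|W|+\Delta .$$

Capacities, costs and processing demands need not be polynomially bounded.

### 1.2 Our Results and Techniques

Our main result is proved in Sections 3–5.

**Theorem 1.1** *With splittable routing, SingleMap on arbitrary workloads and substrates has a deterministic $(O(\log^{10}N),O(\log^{12}N))$-approximation algorithm. Its running time is polynomial in the input length and $\Delta$.*

For unsplittable routing, which is the model of [5], Section 6 determines the dependence on $\Delta$ up to a logarithmic factor.

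**Theorem 1.2** *Consider SingleMap on arbitrary workloads with unsplittable routing.*

- *There is a randomized $(O(\log^{10}N),\,O(\log^{12}N+\Delta\log n))$-approximation, with expected running time polynomial in the input length and $\Delta$. The term $\Delta\log n$ can be dropped if $b_{\max}\le\min_e c_e$.*
- *For every integer $\Delta\ge2$, it is NP-hard to distinguish instances that have a mapping of congestion at most 1 from instances where every mapping has congestion at least $\Delta$.*

Theorems 2.1 and 3.1 of [5] turn a $(\rho_1,\rho_2)$-approximation into algorithms that minimize the congestion of many workloads. The offline ratio is $O((\rho_1+\rho_2)\log n/\log\log n)$. The online ratio is $O((\rho_1+\rho_2)\log nD)$, for known integer durations at most $D$. These results now apply to all workloads, with $\rho_1+\rho_2=O(\log^{12}N+\Delta\log n)$ and the running time of Theorem 1.2. Here $\Delta$ is measured within each workload, so different workloads may have unrelated scales.

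These two theorems do not subsume the tree theorem of [5], which has cost factor 2 and allows any $\Delta$. The simplest form of our algorithm improves that theorem in its own setting.

**Theorem 1.3** *For depth-$d$ tree workloads with arbitrary demands and unsplittable routing, and any $\epsilon\in(0,1)$, SingleMap has a deterministic $(1+\epsilon,O(d\log n/\epsilon))$-approximation. Its running time is $n^{O(d)}$ times a polynomial in the input length and $1/\epsilon$.*

The algorithm for Theorem 1.3 is a recursive greedy method that tries all $n$ servers at each level. Theorem 1.1 needs three further ideas.

1. **Hubs.** We recurse on a hierarchy of clusters of $H$. The traffic leaving a cluster may be too large for any one server, so a cluster is located at a probability distribution on servers, which we call a hub. We show that polynomially many hubs suffice for any given prices.
2. **Regions.** Each hub comes with a set of servers to which the recursive call is confined. A server lies in only $O(\log^2n)$ of these regions. The total work thus grows by a polylogarithmic factor per level instead of a factor $n$, and there are only $O(\log N/\log\log N)$ levels.
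3. **Holes.** A small part of the optimal mapping may leave the region. A call may therefore leave a light part of its workload unplaced, and the caller maps that part separately. This could pay twice for the same portion of the optimum. A shifting argument limits the loss to a factor $1+O(1/\log N)$ per level.

### 1.3 Related Work

The closest result is the tree theorem of [5]. That paper also minimizes congestion for complete graphs with uniform demands.

Later work gives general methods for packing constraints on tree-structured solutions. The tree labeling analysis of Dinitz, Kortsarz and Li [7], which builds on Guo et al. [9], loses one factor of the depth rather than two. The bound $O(d\log n)$ should be credited to that line of work; Theorem 1.3 obtains it deterministically and without a linear program. Bamas, Li and Rohwedder [4] round additive dynamic programs with no loss in cost. For solutions of size $k$, they violate the constraints by $k^\epsilon\,\mathrm{polylog}$ in time exponential in $1/\epsilon$. Polylogarithmic violation thus takes quasi-polynomial time, and the problem must have a dynamic program.

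Under the name virtual network embedding, approximation algorithms with resource augmentation are known for cactus workloads [17] and workloads of bounded treewidth [15]. Rost and Schmid [16] prove hardness for several variants.

We borrow several tools. Exponential prices come from online routing [1] and are used in [5]. Recursive greedy algorithms are standard in network design [6], and Kamali and Seyed-Javadi [12] combine one with an exponential potential for telephone multicast. Lemma 4.2 is a variant of the hop-constrained expander decomposition of Haeupler, Räcke and Ghaffari [10]. It uses their exponential demands, and the levels in Section 4 follow their hierarchy. We also use the decomposition trees of [11, 13], sparse covers [2], and shifting in the style of Baker [3].

## 2 Greedy Mapping of Tree Workloads

This section introduces the potential function and proves Theorem 1.3.

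**Notation.** An *element* is a link or a server, and $m$ is the number of elements. A *load vector* $\ell\ge0$ lists the ratio of load to capacity for each element. Its largest entry is $\|\ell\|$, and its cost is a linear function $\mathrm{cost}(\ell)$. We identify a flow with its load vector in sums and inequalities. We delete links of capacity zero, put $p$ on $v$ only if $g(p)\le u_v$, and read $0/0$ as $0$.

We assume that $\mathsf{Opt}$ is known within a factor 2. To justify this, try all powers of two and return the cheapest output that meets the promised congestion bound. The case $\mathsf{Opt}=0$ is handled by one more run, in which elements of positive cost get capacity zero and $\hat C=1$ below. We treat exponentials as exact; polynomially many bits suffice throughout.

For parameters $\hat C>0$ and $\rho\ge1$, define

$$\Phi(\ell)=\frac{\mathrm{cost}(\ell)}{\hat C}+\frac{\rho}{m}\sum_j e^{\ell_j/\rho}.$$

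The *prices* at load $\ell$ are $w=\nabla\Phi(\ell)$, and the price of a load vector $y$ is $\langle w,y\rangle$.

**Claim 2.1** *Let $y\ge0$.*

1. *If $\|y\|\le\rho$, then $\Phi(\ell+y)-\Phi(\ell)\le(1+\|y\|/\rho)\langle\nabla\Phi(\ell),y\rangle$.*
2. *If $\ell'\ge\ell$, then $\nabla\Phi(\ell')\ge\nabla\Phi(\ell)$ and $\langle\nabla\Phi(\ell'),y\rangle\le\langle\nabla\Phi(\ell),y\rangle+\frac{\|y\|}{\rho}(\Phi(\ell')-\Phi(\ell))$.*

**Proof:** The first part follows from $e^x-1\le x(1+x)$ on $[0,1]$. For the second, the entries of $\nabla\Phi(\ell')-\nabla\Phi(\ell)$ are nonnegative and sum to at most $(\Phi(\ell')-\Phi(\ell))/\rho$. ■

**The Algorithm.** Assume $\epsilon\le1/2$, and take $\rho=(d+1)/\epsilon$ and $\hat C\in[\epsilon\,\mathsf{Opt}/2,\epsilon\,\mathsf{Opt}]$. Suppose the parent of process $q$ is on server $v$. To map the subtree of $q$, do the following for each server $v'$:

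- Route the edge above $q$ on a cheapest $v$–$v'$ path at the current prices, using only links whose capacity is at least its demand.
- Put $q$ on $v'$.
- Recursively map the children of $q$ one after another, updating the load each time.

Keep the choice of $v'$ with the smallest final potential. At the root, omit the path. A process at depth $i$ is visited $n^i$ times.

**Proof:** (Theorem 1.3) Let $q$ have height $h$, and let its parent be on its optimal server. Let $y$ be the optimal load of the subtree of $q$, including the edge above $q$. We show by induction that a call starting at prices $w$ raises $\Phi$ by at most $\lambda_h\langle w,y\rangle$, where $\lambda_h=\rho/(\rho-h-1)$.

Consider the trial in which $v'$ is the optimal server of $q$, and let $I$ be the increase in this trial. By Claim 2.1(1), the path and the placement contribute at most $1+1/\rho\le\lambda_0$ times the price of their optimal counterparts. This settles $h=0$. For $h>0$, apply induction to the children, and bound all prices by those at the end of the trial. Since $\|y\|\le1$, Claim 2.1(2) gives

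$$I\le\lambda_{h-1}(\langle w,y\rangle+I/\rho),$$

which rearranges to $I\le\lambda_h\langle w,y\rangle$.

At the root the increase is at most $(\mathsf{Opt}/\hat C+1)/(1-\epsilon)\le5\rho$. So the cost is at most $\frac{1+\epsilon}{1-\epsilon}\mathsf{Opt}$. Also $\Phi\le6\rho$, so the congestion is at most $\rho\ln(6m)$. Rescaling $\epsilon$ completes the proof. ■

## 3 A Hierarchy for the Workload

From now until Section 6, routing is splittable. Scale the units so that $b_{\min}=1$. Let $\delta_H(S)$ be the total traffic between $S$ and $W\setminus S$.

A *hub* is a probability distribution on $V$, and a server is identified with its point mass. A flow of $t$ units from hub $s$ to hub $z$ has net supply $t(s(v)-z(v))$ at each $v$. In a rooted forest with leaf set $W$, let $W_a$ be the set of leaves below node $a$.

**Lemma 3.1** *In time polynomial in the input length and $\Delta$, one can compute a rooted forest $\mathcal T$ with leaf set $W$, one tree per component of $H$, and node weights $b_a>0$. Its depth is $d=O(\log N/\log\log N)$. For some $K=O(\log^{1/3}N)$ and $\chi=O(K\log^3N\log\log N)$, it has the following properties.*

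(a) *$\delta_H(W_a)\le b_a$ for all $a$, and each root has the smallest weight in its tree.*

(b) *The children of any node $a$ have total weight at most $Kb_a$.*

(c) *For any mapping with assignment $\pi^*$, there are hubs $\mu_a$, with $\mu_p=\pi^*(p)$ at the leaves, and for each non-root $a$ a unit flow $\phi_a$ from the hub of its parent to $\mu_a$. The flows $b_a\phi_a$ together load each link at most $\chi$ times as much as the mapping does.*

**Proof:** We treat each component separately, so assume $H$ is connected and $|W|\ge2$. Round the traffic demands up to integers, which loses a factor 2 in (c).

We use the theorem of Harrelson, Hildrum and Rao [11]. It computes in polynomial time a rooted tree $T$ of height $t=O(\log N)$ with leaf set $W$ and the following property. Give the edge above each node $p$ capacity $\mathrm{cap}(p)=\delta_H(W_p)$. Then any demand between leaves that is routable in $T$ is routable in $H$, with capacities $b$, at congestion $O(\log^2N\log\log N)$. We may assume that every internal node has at least two children, so $\mathrm{cap}(p)\ge1$ for non-root $p$.

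*Distributions on $W$.* For a leaf, let $\mu_p$ be its point mass. For an internal node $a$, let $\mu_a$ be the average of the $\mu_q$ over its children $q$, weighted by $\mathrm{cap}(q)$. Cuts are subadditive, so $\mathrm{cap}(a)\le\sum_q\mathrm{cap}(q)$. By induction, $\mathrm{cap}(q)\mu_q(W_p)\le\mathrm{cap}(p)$ for every $p$ in the subtree of $q$.

For each child $q$ of $a$, send $\mathrm{cap}(q)$ units according to the product distribution $\mu_a\times\mu_q$. For fixed $a$, these demands use only edges below $a$, with congestion at most 2. All of them together have congestion at most $2t$ in $T$. Hence $H$ has unit flows $\phi^0_q$ from $\mu_a$ to $\mu_q$ such that the flows $\mathrm{cap}(q)\phi_q^0$ have total congestion $O(\log^3N\log\log N)$.

*Reshaping the tree.* Let $J=1+\lceil\log^{1/3}N\rceil$ and $\sigma_p=2^{-\mathrm{depth}(p)}|W_p|/|W|$. The values $\sigma_q$ of the proper descendants of $p$ sum to at most $\sigma_p$. Set $k(\text{root})=0$. For other $p$, let $k(p)$ be the least integer with $J^{k(p)}\sigma_p\ge\mathrm{cap}(p)$. Then $1\le k(p)\le d$ for some $d=O(\log N/\log J)$.

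Replace each internal node $a$ by a downward path of copies $a^{k(a)},\dots,a^{d}$, and each leaf $p$ by one copy $p^{k(p)}$. Give $a^i$ weight $2J^i\sigma_a$. For non-root $q$, let $a$ be its nearest ancestor in $T$ with $k(a)<k(q)$, and make $q^{k(q)}$ a child of $a^{k(q)-1}$. Finally, delete copies with no process below them. Copy $a^i$ has depth $i$.

The processes below $a^i$ are those of $W_a$, minus the sets $W_q$ for proper descendants $q$ of $a$ with $k(q)\le i$. Their cut is at most $\mathrm{cap}(a)+\sum_qJ^i\sigma_q\le2J^i\sigma_a$. The root has weight 2 and every weight is at least 2. This gives (a).

The children of $a^i$ are $a^{i+1}$ and level-$(i+1)$ copies of proper descendants of $a$. They weigh at most $4J^{i+1}\sigma_a$ in total, so (b) holds with $K=2J$.

For (c), give all copies of $a$ the distribution $\mu_a$. Connect $q^{k(q)}$ to its new parent by concatenating the flows $\phi^0$ along the path in $T$. The flow $\phi_p^0$ is used only by nodes $q$ in the subtree of $p$ with $k(q)\le k(p)$. These have total weight at most $4J^{k(p)}\sigma_p\le4J\,\mathrm{cap}(p)$. Now move each process to its server, and replace each edge of $H$ by its route in $G$. ■

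## 4 Hubs and Regions

Fix prices on the links, an amount $\tau>0$ and a budget $C>0$. A *spread* of a hub $\mu$ is a random simple path $P$, possibly a single vertex, with two properties:

- Its first vertex has distribution $\mu$ and is independent of its last vertex.
- The expected load of sending $\tau$ units along $P$ has congestion at most 1 and price at most $C$.

The spread is *into* a set $Y\subseteq V$ if $P$ always ends in $Y$.

**Lemma 4.1** *One can compute in polynomial time a list of pairs $(z,Z)$, each consisting of a hub $z$ and a region $Z\subseteq V$, such that every server lies in $O(\log^2n)$ of the regions. For every hub $\mu$ that has a spread, some pair satisfies:*

(i) *$\tau$ units can be sent from $\mu$ to $z$ with congestion $O(\log^3n)$ and price $O(C\log^2n)$;*

(ii) *$\mu$ has no spread into $V\setminus Z$.*

### 4.1 Lengthening the Links

For link lengths $x$, write $\mathrm{vol}(x)=\sum_ec_ex_e$. The next lemma adds a small volume of length, after which nearby servers can all reach a common hub.

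**Lemma 4.2** *Let $\xi\ge0$ be link lengths, and let $A:V\to\mathbb R_{>0}$ have total $|A|$ and minimum at least $|A|/(3n)$. One can compute in polynomial time lengths $x\ge0$ with $\mathrm{vol}(x)\le|A|/8$, and a hub $z_o$ for each server $o$, such that the following holds for each $o$. The servers $v$ within $(\xi+x)$-distance 1 of $o$ can simultaneously send $A(v)$ units each to $z_o$, with congestion $O(\log n)$, on paths of $\xi$-length $O(\log n)$.*

**Proof:** Let $\gamma=8(1+\ln n)$. Each $v$ chooses a random simple path $P_v$ starting at $v$, and $\nu_v$ denotes the distribution of its endpoint. With $\mathrm{Ent}$ denoting entropy, consider the concave program

$$\max\ \sum_vA(v)\big(\mathrm{Ent}(\nu_v)-\mathbb E\,\xi(P_v)\big)\quad\text{s.t.}\quad\sum_vA(v)\Pr[e\in P_v]\le\gamma c_e\quad\forall e\in E .$$

Let $D_x$ be the distance under $\xi+x$. Put $S_v=\sum_te^{-D_x(v,t)}\in[1,n]$ and $\nu^x_v(t)=e^{-D_x(v,t)}/S_v$. The Lagrangian dual minimizes, over $x\ge0$, the convex function

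$$\Psi(x)=\sum_vA(v)\ln S_v+\gamma\,\mathrm{vol}(x).$$

The constraints are linear and feasible, so there is no duality gap. Using the ellipsoid method, find $x$ with $\Psi(x)\le\min\Psi+|A|/(2000n^3)$. Then $\gamma\,\mathrm{vol}(x)\le\Psi(0)+|A|\le|A|(1+\ln n)$, which is the volume bound.

Fix an exact primal optimum, which is needed only for the analysis. Its value is at most

$$\sum_vA(v)\big(\mathrm{Ent}(\nu_v)-\mathbb E_{t\sim\nu_v}D_x(v,t)\big)+\gamma\,\mathrm{vol}(x)=\Psi(x)-\sum_vA(v)\,\mathrm{KL}(\nu_v\|\nu^x_v).$$

So each divergence is at most $3/(2000n^2)$. By Pinsker's inequality, $|\nu_v(t)-\nu_v^x(t)|\le1/(30n)$ for all $v,t$.

Let $z_o$ be $\nu_o^x$ conditioned on the servers $t$ with $\nu_o^x(t)\ge1/(2n)$. These servers carry at least half the mass. If $D_x(v,o)\le1$, then $\nu_v^x\ge e^{-2}\nu_o^x$. Hence on the support of $z_o$,

$$\nu_v(t)\ge(e^{-2}-1/15)\,\nu^x_o(t)\ge\nu_o^x(t)/15 .$$

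This gives $z_o(t)\le30\nu_v(t)$ and $\nu_v(t)\ge1/(30n)$. Rescaling the primal paths therefore routes the required flow with congestion at most $30\gamma$.

It remains to bound the lengths. Suppose a path $P$ from $v$ to $t\ne v$ has positive probability. Moving probability from $P$ to the trivial path at $v$ preserves feasibility. By optimality, $\xi(P)+\ln\nu_v(t)-\ln\nu_v(v)\le0$. So the paths we use have $\xi(P)\le\ln(30n)$. ■

### 4.2 Proof of Lemma 4.1

We use the sparse covers of Awerbuch and Peleg [2]. For any link lengths and any radius $r'$, they give in polynomial time a family of sets such that each ball of radius $r'$ is contained in one of the sets. Each server is in $O(\log n)$ sets, and each set lies within distance $O(r'\log n)$ of a center. Choose $r=1/\Theta(\log n)$, with $r\le 1$, so that the last distance is at most 1 when $r'=2r$.

**Construction.** Scale so that $\tau=1$, and replace each $c_e$ by $\min(c_e,1)$. This does not change the set of spreads. Let $\xi_e$ be $r/(48C)$ times the price of sending one unit over $e$. Every spread then has $\mathbb E\,\xi(P)\le r/48$, and $\mathbb E\,x(P)\le\mathrm{vol}(x)$ for all lengths $x$.

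Set $x_0\equiv1$. Given $x_i$, let

$$A_i(v)=\mathrm{vol}(x_i)/n+\sum_{e\ni v}c_ex_i(e).$$

Apply Lemma 4.2 to $\xi$ and $A_i$ to obtain $x_{i+1}$ and hubs $z_{i+1,o}$. Since $|A_i|=3\,\mathrm{vol}(x_i)$, the volume at least halves. Stop at the first $I\ge1$ with $\mathrm{vol}(x_I)\le r/48$. Then $I=O(\log n)$.

*Level $i$* refers to the lengths $\xi+x_i+\dots+x_I$, and $B_i(v,\cdot)$ denotes a ball in these lengths. For each $1\le i\le I$, take a sparse cover at level $i$ with $r'=2r$. For each of its sets $Z$, with center $o$, list the pair $(z_{i,o},Z)$. Also list $(v,\{v\})$ for every server $v$. Each server lies in $O(I\log n)$ regions.

**Analysis.** Fix $\mu$. Call level $i$ *short* if every spread of $\mu$ has level-$i$ length at least $r$ with probability at most $1/4$. Level $I$ is short by Markov's inequality.

Suppose first that level 0 is short. Then a spread is a single vertex with probability at least $3/4$. By independence of its endpoints, some $v$ has $\mu(v)\ge3/4$, and the spread ends at $v$ with probability at least $2/3$. Conditioning on this event gives (i) for the pair $(v,\{v\})$. A spread into $V\setminus\{v\}$ would be nontrivial with probability at least $3/4$, which gives (ii).

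Otherwise, let $i<I$ be the largest level that is not short, and let $P$ be a spread that witnesses this. Level $i+1$ is short. Averaging over the last vertex of $P$, we find a server $v$ such that $B=B_{i+1}(v,r)$ has $\mu(B)\ge3/4$.

Sample the last vertex of $P$. Given this vertex, sample three independent copies $P_0,P_1,P_2$ of $P$, where $P_1$ is also conditioned on starting in $B$. Let $P'$ be the walk that follows $P_1$ and then follows $P_2$ backwards. It traverses each link $e$ at most $3\Pr[e\in P]$ times in expectation. With probability more than $1/4$, its level-$i$ length is at least $r$.

Lay out $P'$ along the positive real line, dividing each traversal of a link $e$ into pieces of lengths $\xi_e,x_i(e),\dots,x_I(e)$. Choose a uniform point of $[0,r]$. It lands on $P'$ with probability more than $1/4$. It lands in a $\xi$-piece or an $x_I$-piece with probability at most $3(r/48+r/48)/r=1/8$. So for some $j$ with $i\le j<I$, the event $\mathcal E$ that it lands in an $x_j$-piece has probability at least $1/(8I)$.

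Given $\mathcal E$, let $\mu'$ be the distribution of the vertex at which that traversal begins. Then

$$\mu'(t)\le\frac{24I}{r}A_j(t)\quad\text{for all }t,\qquad\mathrm{supp}(\mu')\subseteq B_{i+1}(v,2r)\subseteq B_{j+1}(v,2r).$$

Given $\mathcal E$, the first vertex of $P_0$ still has distribution $\mu$. Follow $P_0$, then $P_1$ backwards, and then $P'$ up to the chosen vertex. This sends one unit from $\mu$ to $\mu'$ with congestion $O(I)$ and price $O(IC)$.

Take the pair $(z,Z)$ of level $j+1$ with $Z\supseteq B_{j+1}(v,2r)$. By Lemma 4.2, one unit can be sent from $\mu'$ to $z$ with congestion $O(I\log n/r)$ and price $O(C\log n/r)$. This proves (i).

Finally, a spread into $V\setminus Z$ would start in $B\subseteq B_{j+1}(v,r)$ with probability at least $3/4$. It would then have level-$(j+1)$ length at least $r$. But level $j+1$ is short, which proves (ii). ■

## 5 Single Workload Mapping on Arbitrary Workloads

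We now prove Theorem 1.1. Compute $\mathcal T$ by Lemma 3.1, and multiply all link capacities by $\chi$. Fix an optimal mapping $\pi^*$ of the original instance, with its hubs $\mu_a$ and flows $\phi_a$.

For a leaf $p$, let $y_p$ be the load of placing $p$ on $\pi^*(p)$. For an internal node $a$, let $y_a=\sum_qb_q\phi_q$, summed over its children. Write $y(X)=\sum_{p\in X}y_p$. Then

$$\|y(\mathcal T)\|\le1,\qquad\mathrm{cost}(y(\mathcal T))\le\chi\,\mathsf{Opt}.\tag{1}$$

**Notation.** Let $\mathcal T_a$ be the subtree of $a$. For a set $X$ of nodes, let $b(X)$ be its weight and let $X^\downarrow=\bigcup_{q\in X}\mathcal T_q$. We say that $X$ *covers* the nodes in $X^\downarrow$. A *cheapest cover* of a subset of $\mathcal T_a$ is a cover $X\subseteq\mathcal T_a$ of minimum weight, which is easily computed. No member of it is an ancestor of another, and

$$b(X\cap\mathcal T_p)\le b_p\qquad\text{for all }p\in\mathcal T_a,\tag{2}$$

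since otherwise we could replace $X\cap\mathcal T_p$ by $p$.

**Parameters.** Let $L=\Theta(\log N)$ be an integer with $L\ge\max\{\log n,20(d+1)\}$. Set $\epsilon=1/L$ and $\kappa=d+1$. At node $a$ we use Lemma 4.1 with $\tau=\epsilon^2b_a/16$. Scaling up the flow in (i) then sends $b_a$ units with price at most $MC$ and congestion at most $M/\epsilon$, for some $1\le M=O(\log^4N)$. Define

$$\lambda=8\kappa KM/\epsilon=O(K\log^6N),\qquad\rho=4\lambda/\epsilon,\qquad\hat C\in[\chi\mathsf{Opt},2\chi\mathsf{Opt}].$$

### 5.1 Algorithm

The procedure $\mathrm{Map}(a,S,s,U,\theta,\ell)$ receives a node $a$, a set $S\subseteq W_a$ of processes, a starting hub $s$, a set $U$ of permitted servers, a penalty $\theta\in(0,\infty]$, and the current load $\ell$.

It returns a *plan*. A plan consists of a set $Q\subseteq\mathcal T_a$ of *holes*, a server for each process of $S\setminus Q^\downarrow$, some reserved flows, and the resulting load $\ell'\ge\ell$. Its *value* is

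$$\Phi(\ell')-\Phi(\ell)+\theta\,b(Q),\qquad\text{where }\infty\cdot0=0 .$$

The *empty plan* for $S$ leaves the load unchanged and takes a cheapest cover of $S$ as its holes.

Let $w=\nabla\Phi(\ell)$. To *reserve a trunk* to a hub $z$ means to add to the load a flow of $\kappa b_a$ units from $s$ to $z$, of minimum price subject to congestion at most $\rho$. If there is no such flow, the option is dropped.

If $S$ or $U$ is empty, the procedure returns the empty plan. Otherwise it returns a plan of least value among the empty plan and the following candidates.

**If $a$ is a leaf:** for each $v\in U$ with $g(a)\le u_v$, reserve a trunk to $v$ and put $a$ on $v$.

**If $a$ is internal:** do the following for each power of two $\Gamma\in[1/|\mathcal T|,10\lambda]$. Compute the pairs of Lemma 4.1 for prices $w$, amount $\tau=\epsilon^2b_a/16$ and budget $C=\Gamma/\lambda$. Set $\theta_\Gamma=4\Gamma/(\epsilon b_a)$.

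For $S'\subseteq S$, let $\mathrm{Core}(S',\theta')$ be the best of the following plans under penalty $\theta'$, each started from load $\ell$:

- the empty plan for $S'$;
- for each pair $(z,Z)$, the plan that reserves a trunk to $z$ and then calls $\mathrm{Map}(q,S'\cap W_q,z,U\cap Z,\theta',\cdot)$ for the children $q$ of $a$ in turn.

Here each call starts from the load left by the previous step, and the holes are those returned by the calls. There are two cases.

1. If $\theta\le2\theta_\Gamma$, then $\mathrm{Core}(S,\theta)$ is a candidate.
2. Otherwise set $X_0=\emptyset$, and for $i=1,\dots,L$ form a *two-phase* candidate:
   - Compute $\mathrm{Core}(S\setminus X_{i-1}^\downarrow,\theta_\Gamma)$. Let $X_i$ be a cheapest cover of its holes together with $X_{i-1}$. If $a\in X_i$, leave the loop.
   - Cancel the placements of the processes in $X_i^\downarrow$, without decreasing the load. Then call $\mathrm{Map}(q,S\cap W_q,s,U,\theta,\cdot)$ for each $q\in X_i$ in turn. The holes of the candidate are those returned by these calls.

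The main algorithm starts from load zero and handles the roots $a$ of $\mathcal T$ in turn. For each, it runs $\mathrm{Map}(a,W_a,v,V,\infty,\cdot)$ for all $v\in V$ and keeps the best plan.

### 5.2 Routing and Running Time

**Lemma 5.1** *If the final plans have no holes, the traffic of $H$ can be routed within the reserved trunks.*

**Proof:** Trace a process $p$ down through the chosen plans. In a two-phase plan with $p\in X_i^\downarrow$, it passes to the second-phase call that contains it. Otherwise it passes over the trunk of the core to the call for the child that contains it. The trace ends with a leaf trunk to $\pi(p)$.

Normalize the trunks on this trace to one unit each. They concatenate to a unit flow $\psi_p$ from the starting server of the component to $\pi(p)$. Route each workload edge $(p,p')$ by $b(p,p')(\psi_{p'}-\psi_p)$. Common trunks cancel, so a trunk used by the set $Y$ of processes carries at most $\delta_H(Y)$ units.

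Consider a trunk reserved at node $a$. Its set $Y$ is $W_a$ minus the sets $X_i^\downarrow$ of the two-phase plans whose cores contain this trunk. There are at most $d$ such plans. If one of these sets $X_i$ covers $a$, then $Y$ is empty. Otherwise Lemma 3.1(a) and (2) give $\delta_H(Y)\le b_a+d\,b_a=\kappa b_a$. ■

**Lemma 5.2** *The running time is polynomial in the input length and $\Delta$.*

**Proof:** Calls with $U=\emptyset$ return immediately, and every other call does polynomial work outside its subcalls. Consider a call at $a$ with set $U$, and fix a proper descendant $q$. There are $O(\log N)$ values of $\Gamma$ and at most $L$ rounds, and each server lies in $O(\log^2n)$ regions. So the direct subcalls at $q$ have permitted sets of total size at most $\Xi|U|$, where $\Xi=O(\log^4N)$.

Starting from one call at a root, the permitted sets of all calls at $q$ therefore have total size at most $n(1+\Xi)^d$. This is $N^{O(1)}$, since $d=O(\log N/\log\log N)$. ■

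### 5.3 Analysis

Consider a call $\mathrm{Map}(a,S,s,U,\theta,\ell)$ with prices $w$. We compare it with the part of the optimum that is relevant to $S$.

- Let $\mathcal A=\{p\in\mathcal T_a:W_p\cap S\neq\emptyset\}$, and put $\omega(p)=\lambda\langle w,y_p\rangle+1/|\mathcal T|$.
- Let $Q^*$ be a cheapest cover of $\{p\in S:\pi^*(p)\notin U\}$.
- An *entry flow* is a flow $f$ of $b_a$ units from $s$ to $\mu_a$ with $\|f\|\le\lambda/(4\kappa)$.

Given an entry flow, the *benchmark* of the call is

$$R=4\kappa\langle w,f\rangle+\omega(\mathcal A)+2\theta\,b(Q^*).$$

Let $\eta_h=(1+10\epsilon)^h$, and note that $\eta_d<2$.

**Lemma 5.3** *If $a$ has height $h$ and $\eta_hR\le5\lambda$, then the call returns a plan of value at most $\eta_hR$.*

We first record how such guarantees combine when earlier calls raise the prices seen by later ones.

**Claim 5.1** *Starting at prices $w$, suppose that some initial work raises $\Phi$ by at most $T_0$, and is followed by a sequence of calls. Let $\eta\le2$. Suppose that call $j$ has a vector $Y_j\ge0$ and a number $r_j\ge0$ with this property: started at any prices $w'$, its value is at most $\eta(\langle w',Y_j\rangle+r_j)$ whenever this quantity is at most $5\lambda$. If $\|\sum_jY_j\|\le2\lambda$ and*

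$$T:=\frac{T_0+\eta\sum_j(\langle w,Y_j\rangle+r_j)}{1-\epsilon}\le5\lambda,$$

*then $T_0$ plus the total value of the calls is at most $T$.*

**Proof:** Assume that the calls before $j$ obeyed their bounds, and let $w'$ be the prices when call $j$ starts. Put $D=T_0+\eta\sum_{i\le j}(\langle w',Y_i\rangle+r_i)$. Prices only rise, so the increase of $\Phi$ so far is at most $D$. Since $2\eta\lambda/\rho\le\epsilon$, Claim 2.1(2) gives $D\le(1-\epsilon)T+\epsilon D$. Thus $D\le T\le5\lambda$, and call $j$ obeys its bound too. Then $T_0$ plus the values of calls $1,\dots,j$ is at most $D\le T$. ■

Together with Lemma 5.3, this is enough for the theorem.

**Proof:** (Theorem 1.1) For a root $a$, take any process $p\in W_a$ and the starting server $\pi^*(p)$. Reversing the flows $\phi$ on the path from $a$ to $p$ gives an entry flow $f\le y(\mathcal T_a)$, because $a$ has the smallest weight in its tree. Also $Q^*=\emptyset$.

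Apply Claim 5.1 to the roots, with $T_0=0$, $\eta=2$, $Y_a=(4\kappa+\lambda)y(\mathcal T_a)$ and $r_a=|\mathcal T_a|/|\mathcal T|$. By (1), $\langle\nabla\Phi(0),y(\mathcal T)\rangle\le2$. Hence

$$T\le\frac{2(2(4\kappa+\lambda)+1)}{1-\epsilon}\le5\lambda .$$

The values are finite and the penalty is infinite, so there are no holes. Lemma 5.1 gives a mapping whose load is at most the final load $\ell$.

Since $\Phi(\ell)-\Phi(0)\le5\lambda$, the cost is at most $5\lambda\hat C=O(\lambda\chi)\mathsf{Opt}$. Since $\Phi(\ell)\le2\rho$, we have $\|\ell\|\le\rho\ln(2m)$. In the original capacities the congestion is at most $\chi\rho\ln(2m)$. Finally, $\lambda\chi=O(K^2\log^9N\log\log N)=O(\log^{10}N)$ and $\rho=O(\lambda\log N)$. ■

**Proof:** (Lemma 5.3) We use induction on $h$. If $S=\emptyset$, $U=\emptyset$ or $a\in Q^*$, the empty plan has value at most $R$. So assume that none of these holds.

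If $a$ is a leaf, then $\pi^*(a)\in U$, and $\kappa f$ is a possible trunk to $\pi^*(a)$. By Claim 2.1(1), that candidate has value at most $2\kappa\langle w,f\rangle+2\langle w,y_a\rangle\le R$.

Now let $a$ be internal, and write $\eta=\eta_{h-1}$. Since $1/|\mathcal T|\le R\le5\lambda$, the algorithm tries a value $\Gamma\in[R,2R)$. Fix this value. Its budget satisfies $C=\Gamma/\lambda\ge\langle w,y(\mathcal A)\rangle$.

**Claim 5.2** *Let $X\subseteq\mathcal T_a\setminus\{a\}$ and $\theta'\le\min\{\theta,2\theta_\Gamma\}$. Under penalty $\theta'$, the value of $\mathrm{Core}(S\setminus X^\downarrow,\theta')$ is at most*

$$\frac{\eta}{1-\epsilon}\Big(2\kappa\langle w,f\rangle+\omega(\mathcal A\setminus X^\downarrow)+2\theta'\,b(Q^*\setminus X^\downarrow)+2\epsilon\Gamma\Big).\tag{3}$$

*Moreover, (3) is at most $\eta_hR$.*

**Proof:** The second statement holds because the bracket is at most $(1+4\epsilon)R$. We will also use $2\theta'\tau\le4\theta_\Gamma\tau=\epsilon\Gamma$.

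Suppose that the cheapest cover of a set $S'\subseteq S$ has weight at least $\tau$. By the max-flow min-cut theorem in $\mathcal T_a$, we can send $\tau$ units from $a$ to $S'$, with at most $b_p$ units entering each node $p$. Replace each tree edge by its flow $\phi_p$. Each process $p\in S'$ then receives its share by a flow from $\mu_a$ to $\pi^*(p)$, and the total load is at most $y(\mathcal A)$. Decomposing these flows into paths gives a spread of $\mu_a$ into $\pi^*(S')$.

If $\mu_a$ has no spread, it follows that $S$ has a cover of weight less than $\tau$. The empty plan then has value at most $\theta'\tau$, and we are done.

Otherwise take the pair $(z,Z)$ that Lemma 4.1 provides for $\mu_a$. By (ii), the set $\{p\in S:\pi^*(p)\notin Z\}$ has a cover $Q'$ of weight less than $\tau<b_a$. By (i), there is a flow $f'$ of $b_a$ units from $\mu_a$ to $z$, with $\langle w,f'\rangle\le MC$ and $\|f'\|\le M/\epsilon$.

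The flow $\kappa(f+f')$ is a possible trunk to $z$. So reserving the trunk raises $\Phi$ by at most $T_0=2\kappa\langle w,f\rangle+2\kappa MC$.

For a child $q$, form $f_q$ by following $(b_q/b_a)f'$ backwards and then $b_q\phi_q$. By Lemma 3.1(b),

$$\sum_qf_q\le Kf'+y_a .$$

This sum has congestion at most $KM/\epsilon+1\le\lambda/(4\kappa)$. So each $f_q$ is an entry flow, and induction lets us apply Claim 5.1 to the benchmarks of the children's calls.

The processes of $S\setminus X^\downarrow$ whose optimal server is outside $U\cap Z$ are covered by $(Q^*\setminus X^\downarrow)\cup Q'$. This set does not contain $a$, so it splits among the children. At prices $w$, their benchmarks therefore sum to at most

$$4\kappa KMC+4\kappa\langle w,y_a\rangle+\omega\big(\mathcal A\setminus(X^\downarrow\cup\{a\})\big)+2\theta'\big(b(Q^*\setminus X^\downarrow)+\tau\big).$$

We have $4\kappa\langle w,y_a\rangle\le\omega(a)$ and $6\kappa KMC\le\epsilon\Gamma$. So the quantity $T$ of Claim 5.1 is at most (3). As (3) is at most $\eta_hR\le5\lambda$, that claim applies. ■

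If $\theta\le2\theta_\Gamma$, Claim 5.2 with $X=\emptyset$ proves the lemma. Assume from now on that $\theta>2\theta_\Gamma$.

By Claim 5.2, the core of each round has value at most $\eta_hR\le2\Gamma$. Its holes thus weigh at most $2\Gamma/\theta_\Gamma=\epsilon b_a/2$. Consequently $b(X_i)\le i\epsilon b_a/2\le b_a/2$, and the loop runs for all $L$ rounds. The sets $X_i^\downarrow$ increase with $i$, and $X_i\subseteq\mathcal A$.

Consider the second phase of round $i$. For $q\in X_i$, form $f_q$ by following $(b_q/b_a)f$ and then sending $b_q$ units along the flows $\phi_p$ on the path from $a$ to $q$. By (2),

$$\sum_{q\in X_i}f_q\le f/2+y(\mathcal A).$$

This sum has congestion at most $\lambda/(8\kappa)+1\le\lambda/(4\kappa)$, so these are entry flows. We bound the calls in two ways.

- If $q$ has a proper ancestor in $Q^*$, the empty plan bounds the value of its call by $\theta b_q$. That ancestor is outside $X_i^\downarrow$. By (2), these calls contribute at most $\theta\,b(Q^*\setminus X_i^\downarrow)$ in total.
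- For any other $q$, we use induction. The set $Q^*\cap\mathcal T_q$ covers the processes of $S\cap W_q$ whose optimal server is outside $U$.

At prices $w$, these bounds and benchmarks sum to at most

$$2\kappa\langle w,f\rangle+4\kappa C+\omega(\mathcal A\cap X_i^\downarrow)+2\theta\,b(Q^*\cap X_i^\downarrow)+\theta\,b(Q^*\setminus X_i^\downarrow).\tag{4}$$

For Claim 5.1, take $T_0$ to be (3) with $X=X_{i-1}$ and $\theta'=\theta_\Gamma$. Recall that $2\theta_\Gamma<\theta$ and $4\kappa C\le\epsilon\Gamma$. Adding (3) and (4) gives

$$T\le\frac{\eta}{(1-\epsilon)^2}\,(R+e_i+3\epsilon\Gamma),$$

where, with $D_i=X_i^\downarrow\setminus X_{i-1}^\downarrow$,

$$e_i=\omega(\mathcal A\cap D_i)+\theta\,b(Q^*\cap D_i).$$

The term $e_i$ is the part of the benchmark that round $i$ pays for twice. The sets $D_i$ are disjoint, so $\sum_ie_i\le R$, and some round has $e_i\le\epsilon R$. In that round,

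$$T\le\eta\,\frac{1+7\epsilon}{(1-\epsilon)^2}\,R\le\eta(1+10\epsilon)R=\eta_hR\le5\lambda .$$

By Claim 5.1, the candidate of that round has value at most $\eta_hR$. ■

## 6 Unsplittable Routing

This section proves the two parts of Theorem 1.2.

### 6.1 Rounding

Delete all links of capacity less than $b_{\min}$, since no feasible unsplittable mapping uses them. Run the algorithm of Theorem 1.1. Then, as in [14], let each workload edge independently choose one path from a path decomposition of its flow.

The load of a link $e$ is a sum of independent variables in $[0,b_{\max}]$, with mean $O(\log^{12}N)c_e$. By Chernoff bounds, with probability at least $3/4$ every link has load $O(c_e\log^{12}N+b_{\max}\log n)$. Here $b_{\max}\le\Delta c_e$ in general, and $b_{\max}\le c_e$ under the additional assumption. With probability at least $1/2$, the cost is at most twice that of the splittable solution. We repeat the rounding until both events hold.

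### 6.2 Hardness

We reduce from 3-coloring. Take a graph with $k$ edges and orient them arbitrarily. Set $t_1=2k\Delta^2$ and $t_2=2k\Delta t_1$. Unless stated otherwise, link capacities and traffic demands are 1, and server capacities and processing demands are 0.

**Substrate.** There are three servers $R_1,R_2,R_3$, and a gadget for each ordered pair $(i,j)$ of distinct colors. The gadget has servers $A_{ij}$ and $B_{ij}$, joined by $kt_1$ internally disjoint paths of two links. Server $A_{ij}$ has capacity $k\Delta$. Server $B_{ij}$ has $kt_2$ pendant servers of capacity 1. We add *wide* links $A_{ij}R_i$ and $B_{ij}R_j$, each of capacity $k\Delta$.

**Workload.** There is a process for every vertex of the graph. For each arc $e=(x,x')$, add processes $p_e$ and $q_e$, joined by $t_1$ internally disjoint paths of two edges. Process $p_e$ has processing demand $\Delta$. Process $q_e$ has $t_2$ pendant processes of processing demand 1. The edges $p_ex$ and $q_ex'$ have traffic $\Delta$.

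Given a proper coloring, put each vertex of color $i$ on $R_i$. Map each arc whose ends have colors $(i,j)$ into gadget $(i,j)$, using its own paths and pendant servers. The congestion is at most 1.

Conversely, consider a mapping of congestion less than $\Delta$, and an arc $e=(x,x')$.

- The demand of $p_e$ forces it onto some server $A_{ij}$.
- Each pendant process of $q_e$ uses either the server of $q_e$ or a link at that server. At any server other than a $B$-server, these capacities sum to at most $2kt_1=t_2/\Delta$. So $q_e$ is on a $B$-server.
- The links leaving gadget $(i,j)$ have total capacity $2k\Delta=t_1/\Delta$. So $q_e$ is in the same gadget as $p_e$, and hence on $B_{ij}$.
- An edge of traffic $\Delta$ can use only wide links. So $x$ is connected by wide links to $R_i$, and $x'$ to $R_j$.

The servers $R_1,R_2,R_3$ lie in different components of the wide links, and $i\ne j$. These components therefore define a proper coloring. The instance has size polynomial in $k$ and $\Delta$, which completes the proof of Theorem 1.2. ■

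## 7 Concluding Remarks

The algorithms use the processing demands only through the load vector of a single placement. They therefore also allow polynomially many resources per server, demands that depend on the server, and a list of permitted servers for each process.

Three questions remain open.

- Can the running time in Theorem 1.1 be made polynomial in $\log\Delta$? We need bounded $\Delta$ to obtain a hierarchy that is both shallow and slowly growing.
- How small can the cost factor be for arbitrary workloads, while the congestion stays polylogarithmic? We have not optimized the exponents.
- The hard instances of Section 6.2 have many cycles. For unsplittable routing of trees with large depth, large $\Delta$ and thin links, our results neither give nor rule out a polylogarithmic guarantee in polynomial time.
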